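\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\setW}{\mathcal{W}}
\newcommand{\setL}{\mathcal{L}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\cmac}{\mathcal{C}_{\text{MAC}}}
\newcommand{\cbc}{\mathcal{C}_{\text{BC}}}
\newcommand{\rdf}{\mathcal{R}_{\text{DF}}}
\newcommand{\cregion}{\mathcal{C}}
\newcommand{\up}[1]{C^{\uparrow}_{#1}}
\newcommand{\down}[1]{C^{\downarrow}_{#1}}

\begin{document}

\title{Capacity of Restricted Half-Duplex Gaussian MIMO Bidirectional Relay Channels with Wide Uplink Angles and Moderate Downlinks}
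\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two nodes without a direct link exchange messages through a half-duplex relay over Gaussian MIMO channels. The nodes do not adapt their inputs to received signals, each of the two phases has its own power constraints, and the phase durations can be chosen freely. The relay may apply any map to what it receives. We determine the capacity region when the signal spaces of the nodes at the relay form an angle of more than $60^\circ$ and the single-user downlink capacities are at most an explicit multiple of the uplink sum capacity. Decode-and-forward then achieves the whole region, even where it falls short of the cut-set bound. For reciprocal channels with equal powers, an angle of at least $\arccos\frac13\approx70.5^\circ$ suffices at every signal-to-noise ratio. Below $60^\circ$, decode-and-forward is suboptimal once the powers of the nodes are large.
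\end{abstract}

\section{Introduction}
\label{sec:introduction}

A relay can connect two wireless nodes that are out of each other's range. If the relay cannot send and receive at once, an exchange of messages takes two phases. Both nodes transmit during a multiple access (MAC) phase, and the relay answers both during a broadcast phase. The network is called restricted if each node's transmission depends on its own message only.

In the decode-and-forward protocol the relay recovers both messages. The second phase is then a broadcast to receivers that already know one message each. Its capacity region was found in \cite{OSBB08} for finite alphabets, and by Wyrembelski, Oechtering, Bjelakovi\'c, Schnurr, and Boche \cite{WOBSB08} for Gaussian MIMO channels. The division of time between the phases of decode-and-forward relaying is studied in \cite{ZKWB08}. These works take the protocol as given, and so leave open whether it attains the capacity of the network.

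There is good reason to doubt this, since the relay has no use of its own for the messages. It may decode a lattice combination instead \cite{WNPS10,NCL10,NG11}, or quantize its observation and decode nothing \cite{SOS07}. With single antennas, lattice codes come within half a bit of the cut-set bound \cite{NCL10}. With multiple antennas they approach that bound at high signal-to-noise ratio (SNR) when each node has at least as many antennas as the relay \cite{KKE11}. For larger relay arrays, Yuan, Yang, and Collings \cite{YYC13} choose between full decoding and lattice decoding according to the principal angles between the two signal spaces. Their sum rate is within $0.161$ bit per user antenna of the cut-set bound at high SNR. Exact results are available where the cut-set bound is met, for example for deterministic uplinks \cite{OJ11}. Converses such as \cite{ZLG17,SLK18} concern a receiver that has to decode a prescribed function, and do not apply to a general relay.

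In this work we prove a converse for all codes and all relay maps. It shows that the two-phase protocol with the broadcast code of \cite{WOBSB08} and optimized phase durations achieves the entire capacity region of the restricted network, under two conditions. The smallest principal angle between the signal spaces must exceed $60^\circ$, and the downlink must not be too fast compared with the uplink. The result is exact at finite SNR, and neither condition can be dropped. We know of no earlier exact capacity region for such channels in a regime where the cut-set bound is loose.

The main step is a linear inequality. Whatever uncertainty about the messages remains at the relay, the relay must pass a proportional amount of information about its own receiver noise to \emph{each} node. Under our conditions, the time spent on sending this noise would be enough to remove the uncertainty in the MAC phase. The idea of charging a relay for the noise it forwards comes from converses for the one-way relay channel \cite{Zha88,WBO19,LO20}. The estimates used there have a square-root form, which is too weak for our exchange of time. Our proof uses the symmetry between the transmitted message and a sample from its posterior, known as the Nishimori identity \cite{Nis01}, and Gaussian interpolation as in Kahane's work \cite{Kah85}.\footnote{\emph{Notation}: Logarithms are natural. Bold letters denote vectors and matrices, $(\cdot)^H$ is the Hermitian transpose, and $|\cdot|$ is the Euclidean norm or the size of a set. Entropy, mutual information, and divergence are $H$, $I$, and $D$. For $k\in\{1,2\}$ the other index is $\bar k=3-k$.}

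\section{Preliminaries}
\label{sec:preliminaries}

The relay has $N_R$ antennas and node $k$ has $N_k$ antennas. One channel use of the MAC phase and of the broadcast phase is described by
\begin{align*}
  \vec{y} &= \vec{H}_1\vec{x}_1+\vec{H}_2\vec{x}_2+\vec{z},\\
  \vec{y}_k &= \vec{G}_k\vec{x}_R+\vec{z}_k,\quad k=1,2,
\end{align*}
respectively. The four complex channel matrices are nonzero, fixed, and known everywhere. All noise vectors are independent with law $\mathcal{CN}(\vec{0},\vec{I})$. The powers $P_1,P_2,P_R$ are positive.

The message $W_k$ of node $k$ is uniform on $\setW_k:=\{1,\dots,M_k\}$, and the two messages are independent. We write $W:=(W_1,W_2)$ and $\setW:=\setW_1\times\setW_2$.

\begin{definition}
An \emph{$(M_1,M_2,n)$-code} consists of phase lengths $n_1+n_2=n$, two encoders, a relay map, and two decoders,
\begin{align*}
  f_k&:\setW_k\to\C^{N_k\times n_1},\\
  f_R&:\C^{N_R\times n_1}\to\C^{N_R\times n_2},\\
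  g_k&:\C^{N_k\times n_2}\times\setW_k\to\setW_{\bar k}.
\end{align*}
These are arbitrary measurable maps with $|f_k|^2\leq n_1P_k$ and $|f_R|^2\leq n_2P_R$. The error probability $P_e$ is the probability that at least one decoder is wrong.
\end{definition}

\begin{definition}
A pair $\vec{R}=[R_1,R_2]\in\R_+^2$ is \emph{achievable} if there are $(\lceil e^{nR_1}\rceil,\lceil e^{nR_2}\rceil,n)$-codes with $P_e\to0$ as $n\to\infty$. The \emph{capacity region} $\cregion$ is the closure of the set of achievable pairs.
\end{definition}

Covariance matrices $\vec{Q}_1,\vec{Q}_2,\vec{Q}_R$ are called admissible if their traces are at most $P_1,P_2,P_R$. For such matrices put
\begin{align*}
  \up{k}&:=\log\det(\vec{I}+\vec{H}_k\vec{Q}_k\vec{H}_k^H),\\
  \up{12}&:=\log\det(\vec{I}+\vec{H}_1\vec{Q}_1\vec{H}_1^H+\vec{H}_2\vec{Q}_2\vec{H}_2^H),\\
  \down{k}&:=\log\det(\vec{I}+\vec{G}_k\vec{Q}_R\vec{G}_k^H).
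\end{align*}
We use two known coding theorems. The capacity region $\cmac$ of the MAC phase is the union over admissible matrices of the pentagons $R_k\leq\up{k}$, $R_1+R_2\leq\up{12}$, and it is compact and convex \cite{EK11}. If the relay knows both messages, the capacity region $\cbc$ of the broadcast phase is the union of the rectangles $R_k\leq\down{\bar k}$, $k=1,2$ \cite[Theorem 1]{WOBSB08}. The decode-and-forward region is
\begin{equation*}
  \rdf:=\bigcup_{0\leq t\leq1}\big(t\,\cmac\cap(1-t)\,\cbc\big).
\end{equation*}

Three numbers enter our conditions. The first is the uplink sum capacity $C_\Sigma:=\max\up{12}$. The second is the larger single-user downlink capacity $C_D:=\max_k\max\down{k}$. The third is
\begin{equation*}
  \rho:=\max\{|\vec{u}_1^H\vec{u}_2|:\vec{u}_k\in\operatorname{range}(\vec{H}_k),\ |\vec{u}_k|=1\},
\end{equation*}
the cosine of the smallest principal angle between the signal spaces at the relay. Note that $\rho<1$ requires $N_R\geq\operatorname{rank}\vec{H}_1+\operatorname{rank}\vec{H}_2$. Finally, let
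\begin{equation*}
  \kappa(\rho):=\begin{cases}
   \dfrac{4\rho^2}{(1-\rho^2)\big(1+\sqrt{1-9\rho^2}\big)}, & 0\leq\rho\leq\frac13,\\[3mm]
   \dfrac{2(1+2\rho)}{1-2\rho}, & \frac13<\rho<\frac12.
  \end{cases}
\end{equation*}
On $[0,\frac13]$ this function increases from $0$ to $\frac12$, and $\kappa(\rho)\sim2\rho^2$ as $\rho\to0$.

\section{Capacity Region}
\label{sec:region}

We now state the capacity theorem and the outer bound on which it rests.

\begin{theorem}
\label{thm:main}
If $\rho<\frac12$ and $\kappa(\rho)\,C_D\leq C_\Sigma$, then the capacity region of the restricted half-duplex Gaussian MIMO bidirectional relay channel is
\begin{equation*}
  \cregion=\rdf.
\end{equation*}
\end{theorem}

The outer bound needs no assumption on the powers or on the downlink.

\begin{theorem}
\label{thm:outer}
Let $\rho<\frac12$, let $\vec{R}$ be achieved by a sequence of codes, and let $t$ be a limit point of $n_1/n$. Then there are admissible covariance matrices and a number $\Delta\geq0$ such that, for $k=1,2$,
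\begin{subequations}
\label{eq:outer}
\begin{align}
  R_k&\leq t\,\up{k},\label{eq:outer_a}\\
  R_1+R_2&\leq t\,\up{12}+\kappa(\rho)\Delta,\label{eq:outer_b}\\
  R_k+\Delta&\leq(1-t)\,\down{\bar k}.\label{eq:outer_c}
\end{align}
\end{subequations}
\end{theorem}

\subsection{Proof of Achievability}

This direction is known. Fix $t\in(0,1)$ and an interior point of $t\,\cmac\cap(1-t)\,\cbc$. Use a MAC code of length $n_1=\lfloor tn\rfloor$, and let the relay feed its two message estimates into the broadcast code of \cite{WOBSB08}. The error probability is at most the sum of the average error probabilities of the two codes, and both tend to zero. Taking the closure gives $\rdf\subseteq\cregion$. \hfill$\blacksquare$

\subsection{Proof of Weak Converse}

Fix a code. We multiply the relay's received block by $\sqrt2$ and regard $\C^{N_R\times n_1}$ as a real Euclidean space with $\ip{\vec{a}}{\vec{b}}=\operatorname{Re}\tr(\vec{a}^H\vec{b})$. The block becomes
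\begin{equation*}
  \vec{Y}=\vec{s}_1(W_1)+\vec{s}_2(W_2)+\vec{Z},
\end{equation*}
where $\vec{Z}$ is standard Gaussian. The signal $\vec{s}_k=\sqrt2\vec{H}_kf_k$ lies in the subspace $\setL_k$ of matrices whose columns are in $\operatorname{range}(\vec{H}_k)$. Let $\Pi_k$ and $\Pi_k^\perp$ be the orthogonal projections onto $\setL_k$ and its complement. Then
\begin{equation}
  |\Pi_k\vec{a}|\leq\rho|\vec{a}|\quad\text{for all }\vec{a}\in\setL_{\bar k}.
  \label{eq:angle}
\end{equation}

Let $\vec{Y}_k$ be the block received by node $k$, and let $V:=g_2(\vec{Y}_2,\cdot)$ be the decoding table of node 2. It is a random map from $\setW_2$ to $\setW_1$, so it takes finitely many values, and $W-\vec{Y}-V$ is a Markov chain. With $\epsilon:=\log2+P_e\log|\setW|$, Fano's inequality and data processing give
\begin{subequations}
\label{eq:fano}
\begin{gather}
  H(W_k|\vec{Y},W_{\bar k})\leq\epsilon,\quad k=1,2,\label{eq:fano_a}\\
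  \log2+\Prob[V(W_2)\neq W_1]\log|\setW|\leq\epsilon.\label{eq:fano_b}
\end{gather}
\end{subequations}
The left side of (\ref{eq:fano_a}) equals $H(W_k|\vec{s}_k(W_k)+\Pi_k\vec{Z})$. The first three steps use nothing about the code beyond the form of $\vec{Y}$, (\ref{eq:angle}), (\ref{eq:fano}), and the Markov chain. They prove that for $\rho<\frac12$
\begin{equation}
  H(W|\vec{Y})\leq\kappa(\rho)\,I(\vec{Y};V|W)+5\epsilon.
  \label{eq:key}
\end{equation}

\subsubsection{Replicas}

Consider any observation $\vec{O}=\vec{x}(W)+\vec{N}$ in a Euclidean space, with $\vec{N}$ standard Gaussian and independent of $W$. We call $W'$ a \emph{replica} for $\vec{O}$ if $(W,W',\vec{O})$ and $(W',W,\vec{O})$ have the same law. For a replica we write
\begin{equation*}
  \vec{d}:=\vec{x}(W')-\vec{x}(W),\quad \vec{d}_k:=\vec{s}_k(W_k')-\vec{s}_k(W_k).
\end{equation*}
Let $\vec{f}$ be a vector-valued function of $(W,W')$ that changes sign when its arguments are exchanged. The exchange turns $\vec{N}$ into $\vec{N}-\vec{d}$. Hence $\E\ip{\vec{N}}{\vec{f}}=-\E\ip{\vec{N}-\vec{d}}{\vec{f}}$, that is,
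\begin{equation}
  \E\ip{\vec{N}}{\vec{f}}=\tfrac12\E\ip{\vec{d}}{\vec{f}}.
  \label{eq:swap}
\end{equation}

\begin{lemma}
\label{lem:replica}
For every replica, each $k$, and every linear map $F$ from the observation space into $\setL_k$ with operator norm at most one,
\begin{equation*}
  H(W_k'|W,F\vec{N})+\tfrac12\E\ip{F\vec{d}-\vec{d}_k}{\vec{d}_k}\leq\epsilon.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $\vec{N}_0$ be standard Gaussian on $\setL_k$ and independent of everything else. Then $\vec{N}_*:=F\vec{N}+(I-FF^T)^{1/2}\vec{N}_0$ is standard Gaussian on $\setL_k$ and independent of $W$. Let $q$ be the posterior of $W_k$ given $\vec{s}_k(W_k)+\vec{N}_*$. By (\ref{eq:fano_a}) we have $-\E\log q(W_k)\leq\epsilon$. Since the prior is uniform,
\begin{equation*}
  \log\frac{q(W_k)}{q(W_k')}=\tfrac12|\vec{d}_k|^2-\ip{\vec{N}_*}{\vec{d}_k}.
\end{equation*}
The distribution $q$ is a function of $(W,F\vec{N},\vec{N}_0)$. Therefore
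\begin{align*}
  H(W_k'|W,F\vec{N})&=H(W_k'|W,F\vec{N},\vec{N}_0)\\
  &\leq-\E\log q(W_k')\\
  &\leq\epsilon+\tfrac12\E|\vec{d}_k|^2-\E\ip{\vec{N}_*}{\vec{d}_k}.
\end{align*}
By (\ref{eq:swap}) with $\vec{f}=F^T\vec{d}_k$, the last expectation equals $\frac12\E\ip{F\vec{d}}{\vec{d}_k}$.
\end{IEEEproof}

\subsubsection{The case $\rho\leq\frac13$}

Here a single sample from the relay's posterior is enough.

\begin{lemma}
\label{lem:third}
If $\rho\leq\frac13$, then $H(W|\vec{Y})\leq\kappa(\rho)I(\vec{Y};V|W)+2\epsilon$.
\end{lemma}
\begin{IEEEproof}
Draw $W'$ from the posterior of $W$ given $\vec{Y}$, conditionally independently of $(W,V)$. This is a replica for $\vec{Y}$ with $\vec{d}=\vec{d}_1+\vec{d}_2$. Put
\begin{equation*}
  a:=\tfrac12\E|\vec{d}_1|^2,\quad c:=-\tfrac12\E\ip{\vec{d}_1}{\vec{d}_2},\quad\sigma:=1-\rho^2.
\end{equation*}
We estimate $H(W'|W,\Pi_2\vec{Z})$ from both sides.

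Lemma \ref{lem:replica} with $k=2$ and $F=\Pi_2$ gives $H(W_2'|W,\Pi_2\vec{Z})\leq c+\epsilon$. The pairs $(W',V)$ and $(W,V)$ have the same law, so $H(W_1'|W_2',V)\leq\epsilon$ by (\ref{eq:fano_b}) and Fano's inequality. Since $W'-(\vec{Y},W)-V$ is a Markov chain,
\begin{align*}
  H(W_1'|W_2',W)&\leq H(W_1'|W_2',V)+I(W';V|W)\\
  &\leq\epsilon+I(\vec{Y};V|W).
\end{align*}
The chain rule now yields
\begin{equation}
  H(W'|W,\Pi_2\vec{Z})\leq c+I(\vec{Y};V|W)+2\epsilon.
  \label{eq:upper}
\end{equation}

In the other direction, $H(W'|W,\vec{Z})=H(W|\vec{Y})$, so that
\begin{equation*}
  H(W'|W,\Pi_2\vec{Z})=H(W|\vec{Y})+I(W';\Pi_2^\perp\vec{Z}|W,\Pi_2\vec{Z}).
\end{equation*}
The vector $\Pi_2^\perp\vec{Z}$ is standard Gaussian on $\setL_2^\perp$ and independent of $(W,\Pi_2\vec{Z})$. By the Donsker--Varadhan inequality, the last mutual information is at least $\E\ip{\vec{Z}}{\vec{f}}-\frac12\E|\vec{f}|^2$ for every function $\vec{f}$ of $(W,W')$ with values in $\setL_2^\perp$. Take $\vec{f}=\frac12\Pi_2^\perp\vec{d}_1$. By (\ref{eq:swap}) this lower bound equals $\frac18\E|\Pi_2^\perp\vec{d}_1|^2$, which is at least $\sigma a/4$ by (\ref{eq:angle}). Together with (\ref{eq:upper}) we obtain
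\begin{equation}
  H(W|\vec{Y})+\tfrac{\sigma}{4}a-c\leq I(\vec{Y};V|W)+2\epsilon.
  \label{eq:first}
\end{equation}

A second inequality comes from the code of node 1. Write $\kappa=\kappa(\rho)$, $r:=\kappa/(1-\kappa)$, and $p:=1-r\sigma/4$. Since $\setL_1\cap\setL_2=\{\vec{0}\}$, we can define
\begin{equation*}
  F(\vec{a}_1+\vec{a}_2):=p\,\vec{a}_1-r\,\Pi_1\vec{a}_2,\quad\vec{a}_k\in\setL_k,
\end{equation*}
and $F:=0$ on $(\setL_1+\setL_2)^\perp$. For $\vec{a}=\vec{a}_1+\vec{a}_2$ we have $F\vec{a}=p\,\Pi_1\vec{a}-(p+r)\Pi_1\vec{a}_2$, and (\ref{eq:angle}) gives $|\Pi_1\vec{a}_2|\leq\rho\,\sigma^{-1/2}|\Pi_1^\perp\vec{a}|$. By the Cauchy--Schwarz inequality, the squared norm of $F$ is at most $p^2+(p+r)^2\rho^2/\sigma$. This number is one, because
\begin{equation*}
  \frac{\sigma p^2+\rho^2(p+r)^2-\sigma}{(1+r)^2}=\rho^2-\frac{\sigma\kappa}{2}+\frac{9(\sigma\kappa)^2}{16}
\end{equation*}
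and $\sigma\kappa=\frac49(1-\sqrt{1-9\rho^2})$ is a root of the right side. Moreover, by (\ref{eq:fano_a}),
\begin{equation*}
  H(W_1'|W,F\vec{Z})\geq H(W_1|\vec{Y})\geq H(W|\vec{Y})-\epsilon.
\end{equation*}
Lemma \ref{lem:replica} with $k=1$ therefore gives
\begin{equation}
  H(W|\vec{Y})-r\big(\tfrac{\sigma}{4}a-c\big)\leq2\epsilon.
  \label{eq:second}
\end{equation}
Add $r$ times (\ref{eq:first}) to (\ref{eq:second}) and divide by $1+r$.
\end{IEEEproof}

\subsubsection{The case $\frac13<\rho<\frac12$}

We move continuously from an observation of node 2 alone to the observation of the relay. For $\tau\in[0,1]$ let $\vec{O}_\tau:=\vec{x}_\tau(W)+\vec{N}$, where
\begin{equation*}
  \vec{x}_\tau:=\big(\sqrt{\tau}\,(\vec{s}_1+\vec{s}_2),\ \sqrt{1-\tau}\,\vec{s}_2\big).
\end{equation*}
Along this path the correlation of $\vec{d}_1$ and $\vec{d}_2$ is controlled by $\vec{d}_1$ alone, however large $\vec{d}_2$ may be.

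\begin{lemma}
\label{lem:corr}
For every $\tau$ and every replica for $\vec{O}_\tau$,
\begin{equation*}
  \big|\E\ip{\vec{d}_1}{\vec{d}_2}\big|\leq\rho\,\E|\vec{d}_1|^2+2\epsilon.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $p:=\tau/2$ and fix a sign. For $\vec{a}_k\in\setL_k$ put $\vec{a}:=(\sqrt\tau(\vec{a}_1+\vec{a}_2),\sqrt{1-\tau}\,\vec{a}_2)$ and $\vec{b}:=\Pi_1\vec{a}_2/\rho$. Then $|\vec{b}|\leq|\vec{a}_2|$ and $\ip{\vec{a}_1}{\vec{a}_2}=\rho\ip{\vec{a}_1}{\vec{b}}$, so
\begin{multline*}
  |\vec{a}|^2-|p\,\vec{a}_1\pm(1-p)\vec{b}|^2\geq\big(\tau-\tfrac{\tau^2}{4}\big)\big(|\vec{a}_1|^2+|\vec{b}|^2\big)\\
  +2\big(\tau\rho\mp p(1-p)\big)\ip{\vec{a}_1}{\vec{b}}.
\end{multline*}
The right side is nonnegative, since $\tau\rho+p(1-p)\leq\tau-\tau^2/4$ for $\rho\leq\frac12$. Hence $F\vec{a}:=p\,\vec{a}_1\pm(1-p)\vec{b}$ is a well-defined linear contraction on the subspace of all such $\vec{a}$. Extend it by zero on the orthogonal complement. Lemma \ref{lem:replica} with $k=1$ gives
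\begin{equation*}
  \tfrac{1-p}{2}\big(\pm\rho^{-1}\E\ip{\vec{d}_1}{\vec{d}_2}-\E|\vec{d}_1|^2\big)\leq\epsilon.
\end{equation*}
The claim follows from $1-p\geq\frac12$ and $\rho\leq\frac12$.
\end{IEEEproof}

The table $V$ depends on the relay's noise, and $\vec{O}_\tau$ comes with no table of its own. We therefore optimize over tables and charge a price for their dependence on the observation. First we remove decoding errors. Let $T:=V$ if $V(W_2)=W_1$, and otherwise let $T:=W$, regarded as a symbol different from all tables. Put
\begin{equation*}
  \alpha(v|w):=\Prob[T=v|W=w],
\end{equation*}
and let $\setS$ be the finite set of pairs $(w,v)$ with $\alpha(v|w)>0$. On $\setS$ the message $w_1$ is a function of $(v,w_2)$.

Set $\lambda:=\kappa(\rho)$ and $\eta:=1/\lambda\leq\frac12$. For a nonnegative measure $\pi$ on $\setS$ with marginals $\pi_W$ and $\pi_T$ define
\begin{align*}
  \Psi(\pi):={}&(1+\lambda)H(\pi)-H(\pi_T)-\lambda H(\pi_W)\\
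  &+\lambda\textstyle\sum_{\setS}\pi(w,v)\log\alpha(v|w),
\end{align*}
where $H(\pi)=-\sum\pi\log\pi$ also for unnormalized measures. The function $\Psi$ is homogeneous of degree one. For a probability measure it equals
\begin{equation}
  \Psi(\pi)=H_\pi(W|T)-\lambda D(\pi\|\pi_W\alpha).
  \label{eq:Psi}
\end{equation}
For a strictly positive vector $\nu=(\nu_w)_{w\in\setW}$ let
\begin{equation*}
  \psi(\nu):=\max\{\Psi(\pi):\pi_W=\nu\}.
\end{equation*}
Then $\psi$ is homogeneous of degree one. By (\ref{eq:Psi}) and the choice $\pi=\nu\alpha$ we have $0\leq\psi(\nu)\leq\log|\setW|\sum_w\nu_w$. We write $\ip{\cdot}{\cdot}_\nu$ for the inner product of $L^2(\nu)$, also for vector-valued functions.

\begin{lemma}
\label{lem:hessian}
The maximizer $\pi$ is unique, and both $\pi$ and $\psi$ are smooth in $\nu$. The Markov kernel $K(w,w'):=\sum_v\pi(v|w)\pi(w'|v)$ is reversible for $\nu$ and has its spectrum in $[0,1]$. For all $\ell:\setW\to\R$,
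\begin{equation*}
  \sum_{w,w'}\nu_w\nu_{w'}\frac{\partial^2\psi}{\partial\nu_w\partial\nu_{w'}}\,\ell(w)\ell(w')=-\ip{\ell}{A\ell}_\nu,
\end{equation*}
where $A:=(I-K)(I+\eta K)^{-1}$.
\end{lemma}
\begin{IEEEproof}
For fixed $\pi_W$, the function $\Psi$ is the sum of the concave function $H(\pi)-H(\pi_T)$, the strictly concave function $\lambda H(\pi)$, and an affine function. So the maximizer is unique. It is strictly positive on $\setS$, because $H(\pi)$ has infinite inward slope at the boundary.

Let $E_W$ and $E_T$ be the orthogonal projections of $L^2(\pi)$ onto the functions of $w$ and of $v$. On functions of $w$ we have $K=E_WE_TE_W$, which gives the claims about $K$. The second derivative of $\theta\mapsto\Psi(\pi(1+\theta f))$ at zero is $-J(f)$, where
\begin{align*}
  J(f)&=(1+\lambda)\|f\|^2-\|E_Tf\|^2-\lambda\|E_Wf\|^2\\
  &=\|f-E_Tf\|^2+\lambda\|f-E_Wf\|^2.
\end{align*}
This form is positive definite on $\{E_Wf=0\}$, the directions that keep $\pi_W$ fixed. By the implicit function theorem $\pi$ and $\psi$ are smooth, and the Hessian of $\psi$ is the Schur complement of that of $\Psi$. Thus the sum in the statement equals $-\min\{J(f):E_Wf=\ell\}$.

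At the minimizing $f$, the function $\xi:=(1+\lambda)f-E_Tf$ depends on $w$ only, and $J(f)=\ip{\ell}{\xi-\lambda\ell}_\nu$. Applying $E_T$ gives $E_Tf=\eta E_T\xi$, hence $(1+\lambda)f=\xi+\eta E_T\xi$. Applying $E_W$ then gives $(1+\lambda)\ell=(I+\eta K)\xi$. Therefore $\xi-\lambda\ell=(I+\eta K)^{-1}(I-K)\ell=A\ell$.
\end{IEEEproof}

\begin{lemma}
\label{lem:half}
If $\frac13<\rho<\frac12$, then $H(W|\vec{Y})\leq\lambda I(\vec{Y};V|W)+5\epsilon$.
\end{lemma}
\begin{IEEEproof}
Let $\mu_\tau$ be the posterior of $W$ given $\vec{O}_\tau$, and put $\Phi(\tau):=\E\,\psi(\mu_\tau)$. We bound $\Phi$ at both ends and then bound its derivative.

Every probability measure $\pi$ on $\setS$ satisfies $H_\pi(W|T)=H_\pi(W_2|T)\leq H_\pi(W_2)$. By (\ref{eq:Psi}) and (\ref{eq:fano_a}),
\begin{equation}
  \Phi(0)\leq H(W_2|\vec{O}_0)\leq\epsilon.
  \label{eq:phi0}
\end{equation}
The observation $\vec{O}_1$ consists of $\vec{Y}$ and independent noise. Choosing for $\pi$ the conditional law of $(W,T)$ given $\vec{Y}$ shows that $\Phi(1)\geq H(W|\vec{Y},T)-\lambda I(\vec{Y};T|W)$. Since $T$ is a function of $(V,W)$, we have $I(\vec{Y};T|W)\leq I(\vec{Y};V|W)$. Also $H(T|V)\leq\epsilon$ by (\ref{eq:fano_b}), so $H(W|\vec{Y},T)\geq H(W|\vec{Y},V)-\epsilon=H(W|\vec{Y})-\epsilon$. Hence
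\begin{equation}
  \Phi(1)\geq H(W|\vec{Y})-\lambda I(\vec{Y};V|W)-\epsilon.
  \label{eq:phi1}
\end{equation}

To differentiate $\Phi$, let $\vec{N}$ be standard Gaussian and set
\begin{equation*}
  \nu_w:=|\setW|^{-1}\exp\big(\ip{\vec{N}}{\vec{x}_\tau(w)}-\tfrac12|\vec{x}_\tau(w)|^2\big).
\end{equation*}
The sum $\sum_w\nu_w$ is the density of $\vec{O}_\tau$ with respect to the standard Gaussian law, and the normalized vector $\nu$ is the posterior. By homogeneity $\Phi(\tau)=\E\,\psi(\nu)$, which is continuous on $[0,1]$. For $0<\tau<1$, Gaussian integration by parts gives
\begin{equation*}
  \Phi'(\tau)=\frac12\E\sum_{w,w'}\nu_w\nu_{w'}\frac{\partial^2\psi}{\partial\nu_w\partial\nu_{w'}}\frac{d}{d\tau}\ip{\vec{x}_\tau(w)}{\vec{x}_\tau(w')}.
\end{equation*}
To justify this step, note that $0\preceq A\preceq I$. So $\psi$ is concave, and each $\nu_w\nu_{w'}\partial_w\partial_{w'}\psi$ is bounded in modulus by $\sum\nu$. A concave, homogeneous, nonnegative function on the positive orthant is nondecreasing, so Euler's identity gives $0\leq\nu_w\partial_w\psi\leq\psi$. All terms thus grow at most exponentially in $|\vec{N}|$, locally uniformly in $\tau$.

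The derivative of the inner product is
\begin{equation*}
  \ip{\vec{s}_1(w_1)}{\vec{s}_1(w_1')+\vec{s}_2(w_2')}+\ip{\vec{s}_2(w_2)}{\vec{s}_1(w_1')}.
\end{equation*}
With $A$ and $K$ taken at $\mu_\tau$, Lemma \ref{lem:hessian} yields
\begin{equation}
  \Phi'(\tau)=-\tfrac12\E\ip{\vec{s}_1}{A(\vec{s}_1+2\vec{s}_2)}_{\mu_\tau}.
  \label{eq:derivative}
\end{equation}
Next we expand
\begin{equation*}
  A=(1+\eta)\sum_{j\geq1}(-\eta)^{j-1}(I-K^j).
\end{equation*}
Given $(W,\vec{O}_\tau)$, draw $W'$ from $K^j(W,\cdot)$. The kernel is a function of $\vec{O}_\tau$ and is reversible for $\mu_\tau$, so $W'$ is a replica. For this replica,
\begin{align*}
  a_j&:=\E\ip{\vec{s}_1}{(I-K^j)\vec{s}_1}_{\mu_\tau}=\tfrac12\E|\vec{d}_1|^2,\\
  b_j&:=\E\ip{\vec{s}_1}{(I-K^j)\vec{s}_2}_{\mu_\tau}=\tfrac12\E\ip{\vec{d}_1}{\vec{d}_2}.
\end{align*}
Lemma \ref{lem:corr} gives $|b_j|\leq\rho a_j+\epsilon$. Further, $a_{j+1}\leq2a_j$, because $1-x^{j+1}\leq2(1-x^j)$ on $[0,1]$. We insert the expansion into (\ref{eq:derivative}) and pair each odd index with its successor:
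\begin{align*}
  -\frac{2\Phi'(\tau)}{1+\eta}&=\sum_{j\geq1}(-\eta)^{j-1}(a_j+2b_j)\\
  &\geq\sum_{j\text{ odd}}\eta^{j-1}\big[(1-2\rho)-2\eta(1+2\rho)\big]a_j-\frac{2\epsilon}{1-\eta}.
\end{align*}
The bracket vanishes by the choice of $\lambda$. Since $\eta\leq\frac12$, we get $\Phi'(\tau)\leq3\epsilon$. With (\ref{eq:phi0}) this gives $\Phi(1)\leq4\epsilon$, and (\ref{eq:phi1}) completes the proof.
\end{IEEEproof}

Lemmas \ref{lem:third} and \ref{lem:half} together prove (\ref{eq:key}).

\subsubsection{The outer bound}

The table $V$ is a function of $\vec{Y}_2$, and the roles of the nodes can be exchanged. With $\Delta_n:=\min_kI(\vec{Y};\vec{Y}_k|W)$, inequality (\ref{eq:key}) therefore gives
\begin{equation*}
  H(W|\vec{Y})\leq\kappa(\rho)\Delta_n+5\epsilon.
\end{equation*}
Let $\vec{Q}_1,\vec{Q}_2,\vec{Q}_R$ be the covariance matrices of the inputs, averaged over the respective phase (and zero if that phase is empty). They are admissible, and the inputs of the two nodes are independent. Gaussian vectors maximize entropy and $\log\det$ is concave, so
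\begin{align*}
  \log M_k&\leq I(W_k;\vec{Y}|W_{\bar k})+\epsilon\leq n_1\up{k}+\epsilon,\\
  \log M_1M_2&=I(W;\vec{Y})+H(W|\vec{Y})\\
  &\leq n_1\up{12}+\kappa(\rho)\Delta_n+5\epsilon.
\end{align*}
Let $\vec{X}_R$ be the block sent by the relay. By Fano's inequality and the Markov chain $(W,\vec{Y})-\vec{X}_R-\vec{Y}_{\bar k}$,
\begin{align*}
  \log M_k+\Delta_n&\leq I(W_k;\vec{Y}_{\bar k}|W_{\bar k})+I(\vec{Y};\vec{Y}_{\bar k}|W)+\epsilon\\
  &=I(W_k,\vec{Y};\vec{Y}_{\bar k}|W_{\bar k})+\epsilon\\
  &\leq I(\vec{X}_R;\vec{Y}_{\bar k})+\epsilon\leq n_2\down{\bar k}+\epsilon.
\end{align*}
For a sequence of codes achieving $\vec{R}$ we have $\epsilon/n\to0$, and the last display shows that $\Delta_n/n$ is bounded. Choose a subsequence along which $n_1/n\to t$ and along which $\Delta_n/n$ and the three covariance matrices converge. Dividing by $n$ and passing to the limit proves Theorem \ref{thm:outer}. \hfill$\blacksquare$

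\subsubsection{Moving time between the phases}

Assume now that $\kappa(\rho)C_D\leq C_\Sigma$, and let $\vec{R}$ satisfy (\ref{eq:outer}). Put $\delta:=\Delta/C_D$. Since $\down{\bar k}\leq C_D$, inequality (\ref{eq:outer_c}) implies $\delta\leq1-t$ and $R_k\leq(1-t-\delta)\down{\bar k}$. Thus
\begin{equation*}
  \vec{R}\in(1-t-\delta)\,\cbc.
\end{equation*}
Choose $\vec{R}^*\in\cmac$ with $R_1^*+R_2^*=C_\Sigma$ and set $R_k':=\max\{R_k-\delta R_k^*,0\}$. By (\ref{eq:outer_a}) we have $R_k'\leq t\up{k}$. If both entries of $\vec{R}'$ are positive, then (\ref{eq:outer_b}) gives
\begin{equation*}
  R_1'+R_2'\leq t\up{12}+\delta\big(\kappa(\rho)C_D-C_\Sigma\big)\leq t\up{12}.
\end{equation*}
If an entry is zero, the same bound follows from $\up{k}\leq\up{12}$. Hence $\vec{R}'\in t\,\cmac$. The region $\cmac$ is convex and closed under lowering rates, and $\vec{R}\leq\vec{R}'+\delta\vec{R}^*$ in each entry. Therefore
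\begin{equation*}
  \vec{R}\in(t+\delta)\,\cmac.
\end{equation*}
So $\vec{R}\in\rdf$, with the time fraction $t+\delta$. As $\rdf$ is closed, Theorem \ref{thm:main} follows. \hfill$\blacksquare$

\section{Discussion}
\label{sec:discussion}

For $\rho<\frac12$ and any given downlink, the second condition of Theorem \ref{thm:main} holds as soon as $P_1$ and $P_2$ are large enough. For reciprocal channels with $\rho\leq\frac13$ and comparable powers it holds automatically.

\begin{corollary}
\label{cor:reciprocal}
If $\vec{G}_k=\vec{H}_k^T$ for $k=1,2$, $\rho\leq\frac13$, and $P_R\leq2\min\{P_1,P_2\}$, then $\cregion=\rdf$.
\end{corollary}
\begin{IEEEproof}
The channels $\vec{H}_k$ and $\vec{H}_k^T$ have the same capacity at equal power, and this capacity is concave in the power. Hence $C_D\leq2C_\Sigma$, while $\kappa(\rho)\leq\frac12$.
\end{IEEEproof}

Large relay arrays typically meet the angle condition. For single-antenna nodes whose channel vectors are drawn independently from $\mathcal{CN}(\vec{0},\vec{I})$, the event $\rho\leq\frac13$ has probability $1-(8/9)^{N_R-1}$. This exceeds $0.97$ for $N_R=32$.

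To compare with the cut-set bound we use a simple observation. Let $\vec{R}^\circ\in\R_+^2$ satisfy $R_1^\circ+R_2^\circ>C_\Sigma$. Let $\beta>0$ be the largest number with $\beta\vec{R}^\circ\in\cbc$, and put $t:=\beta/(1+\beta)$. Then
\begin{equation}
  t\vec{R}^\circ\in(1-t)\,\cbc\quad\text{and}\quad t\vec{R}^\circ\notin\rdf.
  \label{eq:ray}
\end{equation}
Indeed, decode-and-forward would need a time fraction larger than $t$ for the first phase and at least $1-t$ for the second.

The cut-set region arises from $\rdf$ when $\cmac$ is replaced by the rectangle with corner $[C_1,C_2]$, where $C_k:=\max\up{k}$. By (\ref{eq:ray}), the capacity region of Theorem \ref{thm:main} is strictly smaller than the cut-set region whenever $C_\Sigma<C_1+C_2$. As an example, take single-antenna nodes with reciprocal unit-norm channel vectors, all powers equal to $P$, and $0<\rho\leq\frac13$. The best equal rates of the two phases are $\frac12\log((1+P)^2-\rho^2P^2)$ and $\log(1+\frac{1+\rho}{2}P)$. So for every $P>0$ the largest $R$ with $[R,R]\in\cregion$ is given by
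\begin{equation*}
  \frac1R=\frac{2}{\log\big((1+P)^2-\rho^2P^2\big)}+\frac{1}{\log\big(1+\frac{1+\rho}{2}P\big)}.
\end{equation*}
The cut-set bound has $1/\log(1+P)$ as its first term. The difference between the two rates tends to $-\frac18\log(1-\rho^2)>0$ as $P\to\infty$, so no scheme can close it even at high SNR.

Theorem \ref{thm:outer} also applies when the time fraction $t$ is prescribed. Let $\rho<\frac12$, and let $\vec{R}$ be a point of $(1-t)\,\cbc$ from which the two rates cannot both be increased within that set. Then (\ref{eq:outer_c}) forces $\Delta=0$. For any powers, such a point of the boundary found in \cite{WOBSB08} can therefore be approached from end to end if and only if it lies in $t\,\cmac$.

We turn to the two conditions of Theorem \ref{thm:main}. Some bound on the downlink is needed whenever $C_\Sigma<C_1+C_2$. As $P_R\to\infty$, the relay can deliver an arbitrarily fine quantization of its observation in a vanishing fraction of the time. The achievable rates then approach $[C_1,C_2]$, whereas $\rdf\subseteq\cmac$. The next statement shows that the angle of $60^\circ$ cannot be lowered, whatever bound is put on the downlink.

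\begin{proposition}
\label{prop:narrow}
If $\rho>\frac12$, there is a $P_0$, depending only on $\vec{H}_1$ and $\vec{H}_2$, such that $\cregion\neq\rdf$ for all $P_1,P_2\geq P_0$ and all $\vec{G}_1,\vec{G}_2,P_R$.
\end{proposition}
\begin{IEEEproof}
We superimpose Gaussian codes on a common binary linear code, which is used as in \cite{KM79,NG11}. Take unit vectors $\vec{u}_k\in\operatorname{range}(\vec{H}_k)$ with $\vec{u}_1^H\vec{u}_2=\rho$. Let $B=(B_1,B_2)$ be independent fair bits. In the real normalization of the converse, consider
\begin{equation*}
  \tilde{\vec{Y}}=\gamma\big((-1)^{B_1}\vec{u}_1-(-1)^{B_2}\vec{u}_2\big)+\vec{Z}.
\end{equation*}
Let $\mathsf{Q}$ be the Gaussian tail function. Signal points of different parity $B_1\oplus B_2$ are at distance $2\gamma$. The parity can thus be estimated with error probability at most $2\mathsf{Q}(\gamma)$, and Fano's inequality gives $H(B_1\oplus B_2|\tilde{\vec{Y}})\leq e^{-(1/2+o(1))\gamma^2}$ as $\gamma\to\infty$. The two points of even parity are at distance $2\gamma\sqrt{2-2\rho}$. Conditional entropy is at least the minimal error probability, so
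\begin{equation*}
  H(B|\tilde{\vec{Y}})\geq\tfrac12\mathsf{Q}\big(\gamma\sqrt{2-2\rho}\big)=e^{-(1-\rho+o(1))\gamma^2}.
\end{equation*}
Since $1-\rho<\frac12$, we can fix $\gamma$ so that
\begin{equation*}
  \zeta:=H(B|\tilde{\vec{Y}})-2H(B_1\oplus B_2|\tilde{\vec{Y}})>0.
\end{equation*}

Choose $\vec{v}_k$ with $\sqrt2\vec{H}_1\vec{v}_1=\gamma\vec{u}_1$ and $\sqrt2\vec{H}_2\vec{v}_2=-\gamma\vec{u}_2$. Take $P_0$ so large that $\theta:=2\max_k|\vec{v}_k|^2/P_0$ satisfies $\theta<1$ and $N_R\log(1-\theta)>-\zeta$. Node $k$ sends $\vec{U}_k+(-1)^{B_k}\vec{v}_k$ with independent $\vec{U}_k\sim\mathcal{CN}(\vec{0},(1-\theta)\vec{Q}_k^*)$, where $\vec{Q}_1^*,\vec{Q}_2^*$ attain $C_\Sigma$. Its average power is below $P_k$, so the codewords that violate the power constraint have vanishing probability and can be replaced by zero.

The sequences $\vec{U}_k$ come from independent random codebooks and carry outer messages. The bits carry inner messages, encoded with the same random linear code and independent uniform shifts. Over this ensemble all transmitted bits are independent and fair. Write $\vec{U}=(\vec{U}_1,\vec{U}_2)$, and let $\vec{y}$ be one output symbol. The relay decodes both outer messages at any sum rate below
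\begin{align*}
  I(\vec{U};\vec{y})&\geq I(\vec{U};\vec{y}|B)-I(B;\vec{y}|\vec{U})\\
  &\geq C_\Sigma+N_R\log(1-\theta)-2\log2+H(B|\tilde{\vec{Y}}),
\end{align*}
and subtracts their codewords. The parity sequence is a shifted codeword of the linear code, observed through a memoryless channel. So the relay decodes the modulo-two sum of the inner messages if their common rate is below $\log2-H(B_1\oplus B_2|\tilde{\vec{Y}})$. Adding the layers gives a rate pair $\vec{R}^\circ$ per MAC channel use with $R_1^\circ+R_2^\circ>C_\Sigma$.

The relay now uses a Gaussian random codebook indexed by the two outer messages and the sum. Node $k$ knows its outer message and has to distinguish $M_{\bar k}$ codewords, just as in the achievability proof of \cite{WOBSB08}. It then removes its own inner message from the sum. Hence $t\vec{R}^\circ\in\cregion$ whenever $t\vec{R}^\circ\in(1-t)\,\cbc$, and (\ref{eq:ray}) completes the proof.
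\end{IEEEproof}

Finally, the converse extends to the multi-way relay channel \cite{GYGP13}, in which each of $L\geq2$ restricted nodes wants all other messages. Let $\cmac$ be the $L$-user MAC region, and let $\cbc$ be given by $\sum_{j\neq k}R_j\leq\down{k}$ for all $k$, with a common $\vec{Q}_R$. Define $\cregion$, $\rdf$, $C_\Sigma$, and $C_D$ as before. Let $\rho$ be the largest, over $k$, of the cosines of the smallest angle between $\operatorname{range}(\vec{H}_k)$ and $\sum_{j\neq k}\operatorname{range}(\vec{H}_j)$.

\begin{corollary}
With these definitions, $\rho<\frac12$ and $\kappa(\rho)C_D\leq C_\Sigma$ imply $\cregion=\rdf$ for every $L$.
\end{corollary}
\begin{IEEEproof}
Achievability follows with a random broadcast codebook indexed by all messages. For the converse, let node $k$ play the role of node 2, and let all other nodes together play the role of node 1. Then (\ref{eq:angle}) and (\ref{eq:fano}) hold, so (\ref{eq:key}) holds for each $k$. This yields (\ref{eq:outer_b}) for the total sum rate, together with $\sum_{j\neq k}R_j+\Delta\leq(1-t)\down{k}$. The MAC constraint of every proper subset of nodes holds without an extra term, since a node outside the subset decodes its messages. The shift of time now applies as before. Either all entries of $\vec{R}'$ are positive and the sum rate drops by $\delta C_\Sigma$, or $\vec{R}'$ is supported on a proper subset.
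\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

We determined the capacity region of the restricted half-duplex Gaussian MIMO bidirectional relay channel, with free phase durations and per-phase power constraints, for $\rho<\frac12$ and $\kappa(\rho)C_D\leq C_\Sigma$. In this regime no relay operation improves on decoding both messages and using the bidirectional broadcast code. The angle threshold cannot be lowered, while the factor $\kappa(\rho)$ is not claimed to be the best possible. Our results do not settle the boundary case $\rho=\frac12$, nor the capacity region for narrower angles, faster downlinks, or nodes that adapt to what they receive.

\end{document}
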